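# Rigidity of Infinite-Time Simulation by Recurrent Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time recurrent neural nets can simulate incrementally stable control systems for all time, and they can trivially simulate themselves. We show that, for strongly accessible systems, these are essentially the only two mechanisms. Suppose that a logistic or tanh net of any size tracks such a system to accuracy $\varepsilon$ for all time. Then, near a dense set of reachable states, the system splits into a part that is *exactly* a recurrent net and a part that is incrementally stable up to $2\varepsilon$. For analytic systems the splitting is global, and it decides simulability in all but the marginally stable case. For control-affine systems, we prove that uniform asymptotic incremental stability is necessary and sufficient.

**Keywords:** Dynamical systems, recurrent neural nets, continuous time, simulation, incremental stability, accessibility, converse theorems.

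## 1. Introduction

We ask which controlled dynamical systems can be simulated by a recurrent neural net with an error that stays small forever, whatever input is applied. The question arises whenever a learned model is to stand in for a plant or a circuit over a period that is not fixed in advance.

On a finite time interval, every smooth system can be simulated (Sontag, 1992a; Funahashi and Nakamura, 1993). Hanson and Raginsky (2020) removed the time restriction for systems that are uniformly asymptotically incrementally stable with an integrable rate. Related sufficient conditions come from the theory of fading memory (Boyd and Chua, 1985). Bainier et al. (2026) derive fading memory from incremental input-to-state stability, and Álvarez-López et al. (2026) approximate fading-memory filters by contracting nets. For certain multistable systems without inputs, Ságodi and Park (2026) obtain infinite-time approximation outside a small set of initial states.

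Much less is known about necessity. The inverse theorem of Wang et al. (2023) assumes that the approximation survives perturbation of the weights. The identifiability theorem of Albertini and Sontag (1993) assumes that both systems are nets and that they agree exactly. Without such assumptions, stability cannot be necessary, because a net may be bistable or chaotic and still simulates itself. One might therefore expect that a large, finely tuned net with a nonlinear readout could follow many other unstable systems.

In this paper, we show that this does not happen when the input can influence every direction of the state space. Our main result says that a net can be approximately right only in stable directions. In the remaining directions it must be exactly right, and there the system must itself be a recurrent net in suitable coordinates. We assume no stability or robustness of the net, no bound on its size or weights, and no linearity of its readout. For control-affine systems, we prove a full converse to the theorem of Hanson and Raginsky, with their integrability condition removed. Two examples show that, for general systems, the marginally stable case can go either way.

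## 2. Dynamical systems and incremental stability

We study systems
$$\dot x=f(x,u),\qquad x(t)\in\mathcal X,\quad u(t)\in B_R, \tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is open, connected and positively invariant, $B_R\subset\mathbb R^m$ is the closed ball of radius $R>0$ about the origin, and $f$ is $C^\infty$. We omit outputs, since a linear output is approximated whenever the state is.

For $0<r\le R$, let $\mathcal U_r$ be the set of measurable inputs with values in $B_r$. Inputs range over $\mathcal U_R$ unless we say otherwise. Write $f_u:=f(\cdot,u)$, let $\varphi^u_t(\xi)$ be the state reached from $\xi$ at time $t$, and set
$$\mathcal R(\mathcal K):=\{\varphi^u_t(\xi):\xi\in\mathcal K,\ u\in\mathcal U_R,\ t\ge0\},\qquad \Delta(\xi,\xi'):=\sup_{u,\ t\ge0}|\varphi^u_t(\xi)-\varphi^u_t(\xi')|.$$

**Definition 1** *Let $\Pi:\mathcal X\to\mathbb R^k$ be a map. System (1) is* stable along $\Pi$ *if, for every compact $\mathcal K\subset\mathcal X$ and $\varepsilon>0$, there is $\delta>0$ such that $\Delta(\xi,\xi')\le\varepsilon$ whenever*
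$$\xi,\xi'\in\mathcal K,\qquad \Pi(\xi)=\Pi(\xi'),\qquad|\xi-\xi'|\le\delta. \tag{2}$$
*It is* asymptotically stable along $\Pi$ *if, for every compact $\mathcal K$, there are $\delta>0$ and $\beta$ of class $\mathcal{KL}$ such that (2) implies*
$$|\varphi^u_t(\xi)-\varphi^u_t(\xi')|\le\beta(|\xi-\xi'|,t)\quad\text{for all $u$ and all } t\ge0. \tag{3}$$
*It is* uniformly asymptotically incrementally stable *if, for every compact $\mathcal K$, some $\beta$ of class $\mathcal{KL}$ satisfies (3) for all $\xi,\xi'\in\mathcal K$.*

## 3. Approximate simulation and neural factors

Let $\sigma(t):=1/(1+e^{-t})$. A *recurrent net* on $\mathbb R^N$ is a system $\dot z=F(z,u)$ with
$$F(z,u)=-\Lambda z+\nu+\sum_{i=1}^{\ell}c_i\,\sigma(a_i(z)+b_i\cdot u). \tag{4}$$
Here $\Lambda$ is a positive diagonal matrix, $\nu,c_i\in\mathbb R^N$, $b_i\in\mathbb R^m$, and the $a_i$ are affine functions. Using $\tanh$ gives the same class. It contains the nets $\dot z=-z/\tau+\sigma_N(Az+Bu)$ of Hanson and Raginsky (2020), and their Lemma 8 converts (4) exactly to that form when $\Lambda$ is scalar.

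**Definition 2** *A net* simulates (1) on $\mathcal K$ to accuracy $\varepsilon$ *if there are continuous maps $\gamma:\mathcal K\to\mathbb R^N$ and $\alpha:\mathbb R^N\to\mathbb R^n$ such that*
$$|x(t)-\alpha(z(t))|\le\varepsilon\quad\text{for all }t\ge0$$
*whenever $x(0)=\xi\in\mathcal K$, $z(0)=\gamma(\xi)$, and both systems receive the same input. System (1) is* simulable *if such a net exists for every compact $\mathcal K\subset\mathcal X$ and every $\varepsilon>0$.*

This is the notion of Sontag (1992a), taken on the whole time axis. The next definition says what it means for part of a system to be exactly a net.

**Definition 3** *A* neural factor *of dimension $k\ge0$ on a nonempty open set $U\subseteq\mathcal X$ is a smooth submersion $p:U\to\mathbb R^k$ such that, for some recurrent net $\bar F$ on $\mathbb R^k$,*
$$Dp(x)f(x,u)=\bar F(p(x),u)\qquad\text{for all }x\in U,\ u\in B_R. \tag{5}$$

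In local coordinates $x=(p,q)$, the system is then a cascade $\dot p=\bar F(p,u)$, $\dot q=g(p,q,u)$. The trivial factor, with $k=0$, always exists.

## 4. The structure of simulable systems

Let $\mathcal L$ be the smallest linear space of vector fields that contains all differences $f_u-f_{u'}$ and is closed under Lie bracketing with every $f_u$, where $u,u'\in B_R$. We use two assumptions.

**Assumption 4** *For every compact $\mathcal K\subset\mathcal X$, the set $\mathcal R(\mathcal K)$ has compact closure in $\mathcal X$.*

**Assumption 5** *The fields in $\mathcal L$ span $\mathbb R^n$ at every point of $\mathcal X$.*

Assumption 5 is the strong accessibility rank condition of Sussmann and Jurdjevic (1972). For linear systems, it is Kalman's controllability condition. It excludes systems without inputs.

**Theorem 6** *Suppose that Assumption 5 holds and that some recurrent net simulates (1) on $\mathcal K$ to accuracy $\varepsilon\ge0$. Then every open set that meets $\mathcal R(\mathcal K)$ contains a nonempty open set $U\subseteq\mathcal R(\mathcal K)$ with a neural factor $p$ such that*
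$$x,x'\in U,\quad p(x)=p(x')\quad\Longrightarrow\quad\Delta(x,x')\le2\varepsilon .$$

The theorem needs only one net, one accuracy and one initial state. If any two distinct states of $U$ can be driven more than $2\varepsilon$ apart by a common input, then $p$ is a change of coordinates, and on $U$ the system is a net.

**Theorem 7** *Suppose that Assumptions 4 and 5 hold, that $\mathcal X$ is simply connected, and that each $f_u$ is real analytic. Let $\Pi$ be a neural factor on $\mathcal X$ of the largest possible dimension.*

1. *If (1) is simulable, then it is stable along $\Pi$.*
2. *If (1) is asymptotically stable along $\Pi$, then it is simulable.*

**Remark 8** If $f$ is polynomial in $u$ and satisfies Assumption 5, then all its neural factors are trivial. Indeed, (5) and Lemma 9 below force $\bar F$ to be independent of $u$, so $Dp$ annihilates $\mathcal L$.

For a nonpolynomial illustration, compare the bistable systems
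$$\dot x=-x+2\tanh x+\tanh u\qquad\text{and}\qquad\dot x=x-x^3+\tanh u .$$
The first is a net. Suppose that the second had a one-dimensional neural factor $p$. Lemma 9, applied in the variable $u$, would leave finitely many possible values for $p'$, so $p$ would be affine. Applied in the variable $x$, the lemma would then rule out the cubic term. Since the origin is unstable for $u\equiv0$, the second system is not simulable.

### 4.1. Technical lemmas

The first two lemmas are due in substance to Sussmann (1992) and Krener (1974), respectively. The third is the main step. Submanifolds are nonempty, smooth and embedded unless stated otherwise.

**Lemma 9** *Let $(a_i,b_i)\in\mathbb R\times(\mathbb R^D\setminus\{0\})$ be finitely many pairs with $(a_i,b_i)\ne\pm(a_j,b_j)$ for $i\neq j$. If $\sum_ic_i\sigma(a_i+b_i\cdot v)$ agrees with a polynomial in $v$ on a nonempty open set, then all $c_i$ vanish.*

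**Proof** By analyticity, the identity holds everywhere. Restricting it to a generic line through the origin reduces the claim to $D=1$. Since $\sigma(-t)=1-\sigma(t)$, we may take all $b_i>0$. Among the terms with $c_i\ne0$, choose one with the largest $b_i$. It has a pole at $v=(-a_i+\pi\sqrt{-1})/b_i$, and no other term does. This is a contradiction. ■

**Lemma 10** *Let $S$ be a nonempty subset of an open set $O\subseteq\mathbb R^D$. Consider a family of smooth vector fields whose forward trajectories from $S$ remain in $S$ as long as they remain in $O$. Then $S$ contains a submanifold to which all these fields are tangent.*

**Proof** Take a submanifold $M\subseteq S$ of the largest dimension, counting points as submanifolds. If a field $Z$ is not tangent to $M$ at $y_0$, then $(t,y)\mapsto e^{tZ}(y)$ embeds a neighborhood of $(0,y_0)$ in $\mathbb R\times M$. Its restriction to $t>0$ gives a submanifold of larger dimension inside $S$. ■

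**Lemma 11** *Suppose that Assumption 5 holds. Let $F$ be a recurrent net, and let $M\subseteq\mathcal X\times\mathbb R^N$ be a submanifold to which $(f_u,F_u)$ is tangent for every $u\in B_R$. Then there are a neural factor $p$ on an open set $U$ and a smooth map $\zeta$ such that*
$$(x,\zeta(p(x)))\in M\qquad\text{for all }x\in U.$$

**Proof** Differences and brackets of the fields $(f_u,F_u)$ are tangent to $M$ and are computed componentwise. By Assumption 5, the projection $M\to\mathcal X$ is therefore a submersion. Let $U$ be its image. We will *shrink* $M$ finitely many times, replacing it by a nonempty open subset and $U$ by the projection of that subset.

Call a pair $(Y,Z)$ of smooth vector fields on $U$ and $\mathbb R^N$ *split* if $(Y(x),Z(z))$ is tangent to $M$ at every $(x,z)\in M$. Split pairs form a Lie algebra, and they remain split after shrinking. Our convention is $[Y,Y']=DY'\,Y-DY\,Y'$.

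*Step 1 - Normalizing $M$:* Regarding vectors as constant fields, define
$$W:=\{e\in\mathbb R^N:(Y,e)\text{ is split for some }Y\},\qquad V(x):=\{Y(x):(Y,0)\text{ is split}\}.$$
These linear spaces can only grow under shrinking. Shrink $M$ so that $\dim W$ is as large as possible. Then shrink it so that $\dim V(x)$ attains, everywhere on $U$, the largest value that any further shrinking could give. From now on, shrinking changes neither space.

Thus $V$ is a distribution of constant rank, and $(Y,0)$ is split exactly when $Y$ is a section of $V$. Choose split pairs $(Y_e,e)$ depending linearly on $e\in W$. Taking brackets gives
$$[Y,V]\subseteq V\ \text{ for every split }(Y,Z),\qquad [Y_e,Y_{e'}]\in V. \tag{6}$$
In particular, $V$ is involutive.

*Step 2 - Normalizing $F$:* Shrink $M$ so that each relation $(a_i(z),b_i)=\pm(a_j(z),b_j)$ holds either everywhere on $M$ or nowhere on it. Merge the terms of (4) for which such a relation holds, using $\sigma(-t)=1-\sigma(t)$. This does not change $F$ on $M$.

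Shrink again so that each $(0,c_i)$ is tangent to $M$ either everywhere or nowhere, and delete the terms of the first kind. The pairs $(f_u,F_u)$ are still split. At every point of $M$, the pairs $(a_i(z),b_i)$ are now distinct up to sign, and no $(0,c_i)$ is tangent.

*Step 3 - Recovering the preactivations from $x$:* We treat translations along $W$ as additional inputs. For small $s\in W$, the time-one flow of $(Y_s,s)$ maps a fixed relatively compact open subset of $M$ into $M$. Shrink $M$ to that subset, and pull $(f_u,F_u)$ back by this flow. For $v=(u,s)$, we obtain a split pair
$$\big(\tilde f(x,v),\ F(z+s,u)\big). \tag{7}$$
Define $\hat b_i$ by $a_i(z+s)+b_i\cdot u=a_i(z)+\hat b_i\cdot v$, and let $I:=\{i:\hat b_i\ne0\}$. Then
$$F(z+s,u)=F_*(z)-\Lambda s+\sum_{i\in I}c_i\,\sigma(a_i(z)+\hat b_i\cdot v), \tag{8}$$
where $F_*(z):=-\Lambda z+\nu+\sum_{i\notin I}c_i\sigma(a_i(z))$. The pairs $(a_i(z),\hat b_i)$ are distinct up to sign on $M$.

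Fix $x\in U$. Among the functions $v\mapsto\lambda\cdot\tilde f(x,v)$ with $\lambda\in\mathbb R^n$, consider those that equal an affine function plus a finite combination of nonconstant sigmoids $\sigma(a+b\cdot v)$. They form a finite-dimensional space. Hence one finite set $\mathcal P_x$ of pairs $(a,b)$ suffices to express them all.

Now let $(x,z)\in M$ and $i\in I$. Since $(0,c_i)$ is not tangent, some covector $(\lambda,\eta)$ annihilates the tangent space at $(x,z)$ and has $\eta\cdot c_i\ne0$. Applying it to (7) gives
$$\lambda\cdot\tilde f(x,v)=-\eta\cdot F(z+s,u)\qquad\text{for all }v.$$
By (8) and Lemma 9, $(a_i(z),\hat b_i)\in\pm\mathcal P_x$. So $a_i$ takes finitely many values on each fiber of $M\to U$. Shrink $M$ to a product box for this submersion, so that the fibers are connected. There are then smooth functions $\bar a_i$ on $U$ with
$$a_i(z)=\bar a_i(x)\quad\text{on }M,\qquad i\in I. \tag{9}$$

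*Step 4 - Separating the neurons:* List the constant $1$, the coordinates of $s$, and the functions $\sigma(\bar a_i(x)+\hat b_i\cdot v)$, $i\in I$, as $h_1(x,v),\dots,h_L(x,v)$. By Lemma 9, they are linearly independent in $v$. After shrinking, there are therefore points $v_1,\dots,v_L$ and smooth functions $w_{jl}$ on $U$ with
$$\textstyle\sum_l w_{jl}(x)\,h_{j'}(x,v_l)=\delta_{jj'}.$$
Combine the tangent vectors (7) at $v=v_l$ with the weights $w_{jl}(x)$. The first component of the result depends only on $x$, and the second is the coefficient of $h_j$ in (8). We conclude that $\Lambda W\subseteq W$, that $c_i\in W$ for $i\in I$, and that $(f_*,F_*)$ is split for some field $f_*$.

At each point of $M$, subtract $(f_*,F_*)+\sum_{i\in I}\sigma(\bar a_i+b_i\cdot u)(Y_{c_i},c_i)$ from $(f_u,F_u)$. The second component cancels, so
$$f_u\equiv f_*+\sum_{i\in I}\sigma(\bar a_i+b_i\cdot u)\,Y_{c_i}\pmod V. \tag{10}$$
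For $i\notin I$, the function $a_i$ is constant along $W$, so $[e,F_*]=-\Lambda e$ for $e\in W$. This gives the first relation below. The other two follow by differentiating (9) along split pairs:
$$[Y_e,f_*]\equiv-Y_{\Lambda e}\pmod V,\qquad Y_e\bar a_i=Da_i\,e,\qquad D\bar a_i|_V=0. \tag{11}$$

*Step 5 - Passing to the quotient:* By the Frobenius theorem, we can shrink $U$ to a box with coordinates $(p,q)\in\mathbb R^k\times\mathbb R^{n-k}$ in which the fields $\partial/\partial q_j$ span $V$. By (6) and (11), the fields $f_u,f_*,Y_e$ and the functions $\bar a_i$ descend to $p$-space. We keep the same symbols there.

In $p$-space the $Y_e$ commute. By (10) and (11), their combinations with smooth coefficients include every $f_u-f_{u'}$ and are closed under bracketing with every $f_u$. Assumption 5 then implies that the $Y_e$ span $\mathbb R^k$ at every point.

After shrinking, choose the coordinates $p$ so that $k$ of the $Y_e$ are the coordinate fields. The others commute with these and hence are constant. Thus $Y_e=Pe$ for a linear surjection $P:W\to\mathbb R^k$. Now (11) reads
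$$Df_*(p)\,Pe=-P\Lambda e,\qquad D\bar a_i(p)\,Pe=Da_i\,e .$$
Hence each $\bar a_i$ is affine, and $f_*(p)=-\bar\Lambda p+\bar\nu$ with $\bar\Lambda P=P\Lambda|_W$. As a quotient of $\Lambda|_W$, the matrix $\bar\Lambda$ is diagonalizable with positive eigenvalues. A linear change of $p$ makes it diagonal, and (10) becomes the recurrent net
$$\dot p=-\bar\Lambda p+\bar\nu+\sum_{i\in I}Pc_i\,\sigma(\bar a_i(p)+b_i\cdot u).$$

Finally, take a local section $x\mapsto(x,z(x))$ of $M$ near a point $(p_0,q_0)$, and put $\zeta(p):=z(p,q_0)$. The fields $(\partial/\partial q_j,0)$ are tangent to $M$, so $((p,q),\zeta(p))\in M$ for all $(p,q)$ near $(p_0,q_0)$. ■

**Lemma 12** *Under the hypotheses of Theorem 7, every neural factor $p$ on an open set $U\subseteq\mathcal X$ satisfies $\ker D\Pi\subseteq\ker Dp$ on $U$.*

**Proof** *Step 1 - Continuing local factors:* We first show that a local factor $p$ of dimension $k$, with net $\bar F$, yields a factor of dimension $k$ on all of $\mathcal X$. The argument follows Sussmann (1974).

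Fix $x_0\in U$. Let $\mathcal O$ be the orbit of $(x_0,p(x_0))$ under the forward and backward flows of the analytic fields $(f_u,\bar F_u)$. By the orbit theorem (Nagano, 1966; Sussmann, 1973), $\mathcal O$ is a connected immersed submanifold, and its tangent spaces are spanned by the Lie algebra these fields generate. The fields are tangent to the graph of $p$, so $\dim\mathcal O\le n$. By Assumption 5, $\mathcal O\to\mathcal X$ is then a local diffeomorphism, and $\mathcal O$ has the same tangent space as that graph at $(x_0,p(x_0))$.

Assumption 5 also makes $\mathcal X$ a single orbit of the $f_u$. So for each $x_1\in\mathcal X$, there is a composition $\Phi_t$ of their flows, with a vector of times $t=t(x)$ depending smoothly on $x$ near $x_1$, such that $\Phi_{t(x)}(x_1)=x$. Let $\Psi_t$ be the same composition for the fields $\bar F_u$. These fields are globally Lipschitz, so $\Psi_t$ is a diffeomorphism of $\mathbb R^k$. Consequently, the sections
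$$x\mapsto(x,\Psi_{t(x)}(p_1)),\qquad(x_1,p_1)\in\mathcal O,$$
are disjoint and exhaust $\mathcal O$ over a neighborhood of $x_1$. Thus $\mathcal O\to\mathcal X$ is a covering.

Since $\mathcal X$ is simply connected, $\mathcal O$ is the graph of a map satisfying (5). This map intertwines the flows, so its rank is constant. The rank equals $k$ at $x_0$, so the map is a neural factor.

*Step 2 - Using maximality:* Over any nonempty open subset of $U$, the graph of $(\Pi,p)$ satisfies the hypothesis of Lemma 11 for the product of the two nets. On a smaller open set, we get $(\Pi,p)=\zeta\circ\hat p$ for a neural factor $\hat p$. There, $\ker D\hat p\subseteq\ker D\Pi\cap\ker Dp$. By Step 1, the dimension of $\hat p$ is at most that of $\Pi$, so $\ker D\hat p=\ker D\Pi$. The claim therefore holds on a dense subset of $U$, and by continuity on all of $U$. ■

### 4.2. Proof of Theorem 6

Let $\mathcal J$ be the set of pairs $(x,z)$ that the system and the net reach under a common input from $(\xi,\gamma(\xi))$, $\xi\in\mathcal K$. It is positively invariant, and $|x-\alpha(z)|\le\varepsilon$ on it.

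Let $O\subseteq\mathcal X$ be an open set that meets $\mathcal R(\mathcal K)$. By Lemma 10, $\mathcal J\cap(O\times\mathbb R^N)$ contains a submanifold $M$ to which all $(f_u,F_u)$ are tangent. Take $U$, $p$ and $\zeta$ from Lemma 11. Then $U\subseteq O\cap\mathcal R(\mathcal K)$.

If $x,x'\in U$ and $p(x)=p(x')$, then both $(x,z)$ and $(x',z)$ lie in $\mathcal J$ for $z=\zeta(p(x))$. Under any further input, the trajectories from $x$ and $x'$ stay within $\varepsilon$ of the same signal $\alpha(z(t))$. Hence $\Delta(x,x')\le2\varepsilon$. ■

### 4.3. Proof of Theorem 7

*Part 1.* Fix a compact set $\mathcal K$ and $\varepsilon>0$. Take a net that simulates (1) to accuracy $\varepsilon$ on a compact neighborhood $\mathcal K'$ of $\mathcal K$, and let $\Omega\supset\mathcal K$ be the interior of $\mathcal R(\mathcal K')$. Call a point *good* if it has a neighborhood in which $\Pi(x)=\Pi(x')$ implies $\Delta(x,x')\le2\varepsilon$.

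Good points are dense in $\Omega$. To see this, take $U$ and $p$ from Theorem 6, and shrink $U$ so that the fibers of $\Pi$ in it are connected. By Lemma 12, $p$ is constant on these fibers.

Points reachable from good points are good. Indeed, $\varphi^u_t$ is a local diffeomorphism that does not increase $\Delta$, and $\Pi\circ\varphi^u_t=\psi^u_t\circ\Pi$, where the flow $\psi^u_t$ of the factor net is injective.

Now let $x\in\Omega$. Apply Lemma 10 to the fields $-f_u$ and the set of points of $\Omega$ from which $x$ is reachable. By Assumption 5, the resulting submanifold is open, so it contains a good point. Hence $x$ is good. A Lebesgue number for the resulting cover of $\mathcal K$ gives the $\delta$ in (2).

*Part 2.* This is a version of the classical total stability argument (Hahn, 1967). It uses only Assumption 4, and it applies to any neural factor $\Pi$ on $\mathcal X$.

Let $X$ be the closure of $\mathcal R(\mathcal K)$, and let $X_c$ be its closed $c$-neighborhood. We may assume that $X_{2\varepsilon}\subset\mathcal X$. Take $\delta$ and $\beta$ from Definition 1 for $X_{2\varepsilon}$. Choose $0<\rho\le\frac12\min(\delta,\varepsilon)$ with $\beta(2\rho,0)\le\varepsilon/4$, and then $T>0$ with $\beta(2\rho,T)\le\rho/2$.

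Let $\bar F$ be the net of $\Pi$, with Lipschitz constant $L$ in the state. Let $D\Pi^\dagger$ be the Moore–Penrose right inverse of $D\Pi$, and define
$$g(p,y,u):=f(y,u)-(L+1)\,D\Pi(y)^\dagger(\Pi(y)-p).$$
Sigmoid sums are uniformly dense in the continuous functions on compact sets (Pinkus, 1999, Theorem 3.1). So for any $\eta,\tau>0$, there is a sigmoid sum $S$ such that $\hat g:=-y/\tau+S(p,y,u)$ is within $\eta$ of $g$ on $\Pi(X)\times X_\varepsilon\times B_R$. Consider the net
$$\dot p=\bar F(p,u),\qquad\dot y=\hat g(p,y,u),\qquad\gamma(\xi)=(\Pi(\xi),\xi),\qquad\alpha(p,y)=y.$$
By (5), $p(t)=\Pi(x(t))$ for all $t$.

Let $t^*\le\infty$ be the first time at which $|y-x|=\varepsilon$. Below, $C$ denotes constants independent of $\eta$, $\xi$, $u$ and time. Up to $t^*$, the mismatch $e:=\Pi(y)-p$ satisfies
$$\dot e=\bar F(\Pi(y),u)-\bar F(p,u)-(L+1)e+D\Pi(y)(\hat g-g),\qquad e(0)=0.$$
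Hence $|e|\le C\eta$, and so $|\dot y-f(y,u)|\le C\eta$.

Suppose that $|y(s)-x(s)|\le\rho$ at some time $s<t^*$, as is the case at $s=0$. Since $\Pi$ is a submersion, for small $\eta$ there is $y'\in X_{2\varepsilon}$ with $\Pi(y')=\Pi(x(s))$ and $|y'-y(s)|\le C\eta\le\rho$. By Grönwall's inequality, the trajectory of (1) from $y'$ at time $s$ stays within $C\eta\le\rho/2$ of $y$ on $[s,\min(s+T,t^*)]$. On this interval, (3) gives
$$|y(t)-x(t)|\le\rho/2+\beta(2\rho,t-s)\le\varepsilon/2 .$$
So $t^*>s+T$, and the error at time $s+T$ is again at most $\rho$. By induction, $t^*=\infty$. ■

## 5. An exact characterization for control-affine systems

We now suppose that
$$f(x,u)=g_0(x)+\sum_{j=1}^mu_jg_j(x). \tag{12}$$
For this class the marginal case can be settled, and neither analyticity nor simple connectedness is needed. Assumptions 4 and 5 for the radius $R$ imply the same assumptions for every smaller radius.

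**Theorem 13** *Suppose that (12) satisfies Assumptions 4 and 5. Then the following are equivalent:*

1. *For every $r<R$, the system is simulable for inputs in $\mathcal U_r$.*
2. *For every $r<R$, the system is uniformly asymptotically incrementally stable for inputs in $\mathcal U_r$.*

Necessity rests on the following estimate, which does not use Assumption 5.

**Proposition 14** *Suppose that a recurrent net simulates (12) on a compact set $\mathcal K$ to accuracy $\varepsilon$ for inputs in $\mathcal U_R$. Then for every $r<R$ there is $\delta>0$ such that*
$$|\varphi^u_t(\xi)-\varphi^{u'}_t(\xi)|\le2\varepsilon$$
*for all $\xi\in\mathcal K$, all $t\ge0$, and all $u,u'\in\mathcal U_r$ with $\|u-u'\|_\infty\le\delta$.*

For example, take $\dot x=x-x^3+u$ and $\mathcal K=\{0\}$. Arbitrarily small constant inputs of opposite signs lead to states more than $2$ apart. Every net therefore has error greater than $1$, while the constant prediction $0$ has error at most $1+R/2$.

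### 5.1. Technical lemmas

The first lemma says that a net cannot sense the exact mean of a rapidly switching input.

**Lemma 15** *Let $F$ be a recurrent net, $Z\subset\mathbb R^N$ a compact set, and $r<R$. There is $\delta>0$ with the following property. For all $z\in Z$ and $u,u'\in B_r$ with $|u-u'|\le\delta$, there are probability measures $\mu,\mu'$ on $B_R$ with means $u,u'$ such that*
$$\int F(z,w)\,\mu(\mathrm dw)=\int F(z,w)\,\mu'(\mathrm dw).$$

**Proof** Let $\mathcal E\subset L^2(B_R)$ be the span of the functions $w\mapsto\exp(-\sum_{i\in S}b_i\cdot w)$, where $S\subseteq\{1,\dots,\ell\}$. Put
$$Q_z(w):=\prod_{i}\big(1+e^{-a_i(z)-b_i\cdot w}\big).$$
Then $Q_z$ and all coordinates of $Q_zF(z,\cdot)$ lie in $\mathcal E$. On the other hand, $(\lambda\cdot w)Q_z\notin\mathcal E$ for $\lambda\neq0$, because distinct exponentials are linearly independent over the polynomials.

Let $h_{z,j}$ be the component of $w_jQ_z$ orthogonal to $\mathcal E$. The Gram matrix $\Gamma_z$ of $h_{z,1},\dots,h_{z,m}$ is invertible and continuous in $z$. Define the signed measure
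$$\omega(\mathrm dw):=Q_z(w)\sum_j\big(\Gamma_z^{-1}(u'-u)\big)_j\,h_{z,j}(w)\,\mathrm dw .$$
It annihilates the constants and $F(z,\cdot)$, and its first moment is $u'-u$. Its positive and negative parts $\omega_\pm$ have a common mass $\kappa\le C\delta$, where $C$ is uniform on $Z$.

For small $\delta$, the point $w_0:=(u-\int w\,\mathrm d\omega_-)/(1-\kappa)$ lies in $B_R$. Adding an atom of mass $1-\kappa$ at $w_0$ to $\omega_-$ and to $\omega_+$ gives $\mu$ and $\mu'$, respectively. ■

The second lemma merges nearby trajectories by small changes of the input, uniformly over all inputs. It is related to the universal nonsingular controls of Sontag (1992b). Its use of irregular inputs parallels that of rough paths by Friz and Shekhar (2013).

**Lemma 16** *Suppose that (12) satisfies Assumption 5. Let $X\subset\mathcal X$ be compact, and let $r,\delta>0$ with $r+\delta\le R$. There is $\rho>0$ such that every $u\in\mathcal U_r$ admits an input $u^*$, with $\|u^*-u\|_\infty\le\delta$, having the following property. If $x,x'\in X$ and $|x-x'|\le\rho$, then*
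$$\varphi^{u'}_1(x)=\varphi^{u^*}_1(x')\quad\text{for some $u'$ with }\|u'-u\|_\infty\le\delta .$$

**Proof** We work on the time interval $[0,1]$. We use the standard facts that $\varphi^u_1(x)$ is $C^1$ in $u\in L^\infty$ and that, for (12), it is jointly sequentially continuous in $x$ and in the weak-$*$ topology on $\mathcal U_R$ (Sontag, 1998, Theorem 1).

*Step 1 - An irregular perturbation:* Given $u$, we construct $v$ with $\|v-u\|_\infty\le\delta/2$ such that, for continuous $a:[0,1]\to\mathbb R$ and $b:[0,1]\to\mathbb R^m$,
$$a+b\cdot v=0\ \text{ a.e.}\quad\Longrightarrow\quad a\equiv0,\ b\equiv0. \tag{13}$$
Enumerate the intervals with rational endpoints. The $l$-th contains a set of positive measure on which $u$ is within $\delta/4$ of a constant $k_l$. Inside these sets, choose subsets $E_{l,0},\dots,E_{l,m}$ of positive measure that are pairwise disjoint over all indices. To do so, choose them in sequence, each with at most a third of the measure of the preceding one, and remove from each all later ones.

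Put $v:=k_l+\delta e_j/4$ on $E_{l,j}$, where $e_0=0$ and $e_1,\dots,e_m$ is the standard basis, and put $v:=u$ elsewhere. Suppose that $a+b\cdot v=0$ a.e. Along intervals shrinking to a point $t$, continuity gives $a(t)+b(t)\cdot(k_l+\delta e_j/4)\to0$ for each $j$. Hence $b(t)=0$ and $a(t)=0$.

*Step 2 - Nonsingularity:* We claim that, from any initial state, the derivative of the endpoint map at $v$ is onto. Otherwise, the adjoint equation along the trajectory $x(t)$ has a nonzero solution $\lambda(t)$ with $\lambda(t)\cdot g_j(x(t))\equiv0$ for $1\le j\le m$. If a field $Y$ satisfies $\lambda\cdot Y(x)\equiv0$, then differentiation gives
$$\lambda\cdot[g_0,Y](x)+\sum_jv_j\,\lambda\cdot[g_j,Y](x)=0\quad\text{a.e.}$$
By (13), $\lambda\cdot[g_j,Y](x)\equiv0$ for $0\le j\le m$. So $\lambda$ annihilates $\mathcal L$, which contradicts Assumption 5.

*Step 3 - Uniformity:* Suppose that, for each $k$, the conclusion with $\rho=1/k$ fails for some $u_k$. Pass to a subsequence with $u_k\to u$ weak-$*$. Take $v$ from Step 1 for this $u$, and put $v_k:=u_k+v-u$. The choice $u^*=v_k$ fails at some pair $x_k,x_k'$, and we may assume that both sequences converge to a point $x$.

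By Step 2, there are $h_1,\dots,h_n\in L^\infty$ for which $H(c):=\varphi_1^{v+\sum c_ih_i}(x)$ has an invertible derivative at $c=0$. Fix a closed ball about $0$ on which $H$ is injective and $\|\sum c_ih_i\|_\infty\le\delta/2$. On this ball, the maps $H_k(c):=\varphi_1^{v_k+\sum c_ih_i}(x_k)$ converge uniformly to $H$.

By homotopy invariance of the Brouwer degree, their images contain a fixed neighborhood of $H(0)$ for large $k$. But $\varphi^{v_k}_1(x_k')\to H(0)$, so this point equals $H_k(c)$ for some $c$ in the ball. This contradicts the choice of $x_k,x_k'$. ■

### 5.2. Proof of Proposition 14

Since $\Lambda$ is positive and $\sigma$ is bounded, all solutions of $\dot z\in\operatorname{conv}F(z,B_R)$ from $\gamma(\mathcal K)$ remain in a fixed ball. Let $Z$ be a larger closed ball, and take $\delta$ from Lemma 15.

Averaging over short time intervals preserves the constraints on $u$ and $u'$, and the averages converge locally in $L^1$. We may therefore assume that both inputs are piecewise constant. Define
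$$C(z):=\operatorname{conv}\{(w,F(z,w)):w\in B_R\},\qquad G(t,z):=\{y:(u(t),y),\ (u'(t),y)\in C(z)\}.$$
For $z\in Z$, the set $G(t,z)$ is nonempty by Lemma 15. On each interval where the inputs are constant, $G$ is bounded and has convex values and a closed graph. A differential inclusion with these properties has solutions (Aubin and Cellina, 1984, Section 2.1). So $\dot z\in G(t,z)$ has a solution on $\mathbb R_+$ with $z(0)=\gamma(\xi)$.

Because $f$ is affine in the input, both $(\varphi^u_t(\xi),z(t))$ and $(\varphi^{u'}_t(\xi),z(t))$ solve
$$(\dot x,\dot z)\in\operatorname{conv}\{(f(x,w),F(z,w)):w\in B_R\}.$$
By the Filippov–Ważewski relaxation theorem (Aubin and Cellina, 1984, Section 2.4), each is a locally uniform limit of joint trajectories driven by inputs in $\mathcal U_R$ from the same initial state. Since $\alpha$ is continuous, both $\varphi^u_t(\xi)$ and $\varphi^{u'}_t(\xi)$ lie within $\varepsilon$ of $\alpha(z(t))$. ■

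### 5.3. Proof of Theorem 13

Statement 2 implies statement 1 by Part 2 of Section 4.3, applied to the trivial factor.

Conversely, assume statement 1. Fix $r<r'<R$, a compact set $\mathcal K$, and $\varepsilon>0$. By enlarging $\mathcal K$, we may assume that it is connected. Apply Proposition 14 to a net that works for some radius between $r'$ and $R$. This gives $0<\delta\le r'-r$ such that changing an input in $\mathcal U_r$ by at most $\delta$ changes every trajectory from $\mathcal K$ by at most $2\varepsilon$. Take $\rho$ from Lemma 16, with $X$ the closure of $\mathcal R(\mathcal K)$.

*Step 1 - Stability:* Let $\xi,\xi'\in\mathcal K$ with $|\xi-\xi'|\le\rho$, and let $u\in\mathcal U_r$. Lemma 16 gives two modifications of $u$ on $[0,1]$, each of size at most $\delta$, under which the trajectories from $\xi$ and $\xi'$ coincide for $t\ge1$. Hence $|\varphi^u_t(\xi)-\varphi^u_t(\xi')|\le4\varepsilon$ for $t\ge1$. If $|\xi-\xi'|$ is small enough, Grönwall's inequality gives the same bound on $[0,1]$.

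*Step 2 - Attraction:* Step 1 applies to every radius below $R$, and in particular to $r'$. So there is $\rho'>0$ such that points of $\mathcal K$ within $\rho'$ of each other have trajectories within $\rho$ of each other, for every input in $\mathcal U_{r'}$. By compactness and connectedness, there is $J$ such that any $\xi,\xi'\in\mathcal K$ are joined by a chain $\xi=\xi_0,\dots,\xi_J=\xi'$ in $\mathcal K$ with steps at most $\rho'$.

Given $u\in\mathcal U_r$, define $u^*$ on each interval $[j,j+1]$, $0\le j<J$, by Lemma 16, and put $x_j(t):=\varphi^{u^*}_t(\xi_j)$. Since $|x_j(j)-x_{j+1}(j)|\le\rho$, the lemma provides an input $u'$ on $[j,j+1]$ that steers $x_j(j)$ to $x_{j+1}(j+1)$. Set $u'=u^*=u$ after time $J$.

Then $\varphi^{u'}_t(\xi)=\varphi^{u^*}_t(\xi')$ for $t\ge J$, and both inputs are within $\delta$ of $u$. Therefore
$$|\varphi^u_t(\xi)-\varphi^u_t(\xi')|\le4\varepsilon\qquad\text{for all }\xi,\xi'\in\mathcal K,\ u\in\mathcal U_r,\ t\ge J.$$

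*Step 3 - The comparison function:* Since $\varepsilon$ was arbitrary and $X$ is bounded, the distance between the two trajectories is at most $\min\{\beta_1(|\xi-\xi'|),\beta_2(t)\}$. Here we can take $\beta_1$ continuous and strictly increasing with $\beta_1(0)=0$, and $\beta_2$ continuous and strictly decreasing to $0$. The function $\beta(h,t):=\sqrt{\beta_1(h)\beta_2(t)}$ is of class $\mathcal{KL}$ and satisfies (3). ■

## 6. Marginally stable systems

Theorem 7 leaves undecided the systems that are stable, but not asymptotically stable, along $\Pi$. We do not classify these outside the control-affine class. The following examples show that neither implication of the theorem can be reversed. Both satisfy its hypotheses, and both have trivial $\Pi$ by Remark 8.

**Example 17 (stable but not simulable)** On $\mathcal X=\mathbb R^3\setminus\{0\}$, with $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^3$ and $R=1/2$, consider
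$$\dot x=(1+u_0-|x|^2)\,x+\bar u\times x.$$
The quantity $|x|^{-2}$ obeys a uniformly contracting affine equation, and the direction $x/|x|$ is rotated rigidly. The system is therefore stable, but the angle between two trajectories never changes. By Theorem 13, it is not simulable.

**Example 18 (simulable but not asymptotically stable)** On $\mathcal X=\mathbb R$, with $R=1$, consider $\dot x=u^2(u-x)$. Every state is an equilibrium when $u\equiv0$. We simulate the system on the invariant interval $[-c,c]$, $c\ge1$, by storing $x$ in the phase difference of two identical oscillators.

Sigmoid sums approximate smooth functions in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1), and hyperbolic limit cycles persist under $C^1$-small perturbations. So some planar net $G$ without input has an exponentially stable cycle, of period $T$, say. Let $A$ be a compact annular neighborhood of the cycle, within its basin, on whose boundary $G$ points strictly inward. The asymptotic phase $\theta:A\to\mathbb R/T\mathbb Z$ is smooth and satisfies $D\theta\,G=1$ (Guckenheimer, 1975).

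For large $\kappa$, put $h(z):=\kappa(\theta(z_1)-\theta(z_2))$ on $A\times A$. Choose a smooth function $\chi:\mathbb R/\kappa T\mathbb Z\to[-c-2,c+2]$ that equals the identity on $[-c-1,c+1]$, and set
$$Q(z,u):=\big(u-\chi(h(z))\big)\,\big(G(z_1)/\kappa,\ 0\big).$$
Take a sigmoid sum $S$ within $\eta<1$ of $u^2Q$ in $C^2(A\times A\times[-1,1])$, and define another sigmoid sum by
$$\tilde S(z,u):=S(z,u)-S(z,0)-\eta^{-1}\big(S(z,\eta u)-S(z,0)\big).$$
Both $\tilde S$ and $\partial_u\tilde S$ vanish at $u=0$, and $\partial_u^2(\tilde S-u^2Q)=O(\eta)$. Hence $\tilde S=u^2(Q+O(\eta))$.

For large $\kappa$ and then small $\eta$, the net $\dot z=(G(z_1),G(z_2))+\tilde S(z,u)$ leaves $A\times A$ invariant. Start it on the cycle with phases $\xi/\kappa$ and $0$. As long as $|h-x|\le1$,
$$\tfrac{\mathrm d}{\mathrm dt}(h-x)=u^2\big(-(h-x)+O(\eta)\big).$$
Thus $|h-x|=O(\eta)$ for all time, and any continuous extension of $\chi\circ h$ serves as the readout $\alpha$.
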